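# Exact Augmentation Networks for Packing Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Firla, Spille and Weismantel attached an augmentation network to the intersection of two 0/1 packing programs. Assuming that every constraint is a facet with 0/1 coefficients, they showed that the network is exact for all linear objectives only if the problem is bipartite $\mathfrak b$-matching. We remove this assumption and allow arbitrary nonnegative integer constraint data and $n$ bounded integer variables. In this setting we give a necessary and sufficient condition for exactness, show that at most $2n$ explicit 0/1 objectives decide it, and test it in polynomial time.

We also study the larger exchange digraph of two independence systems. If all circuits of their intersection have two elements, exactness of this digraph forces bipartite matching. With circuits of size at most three it does not even force the intersection of two matroids. For infinitely many $n$ we construct exact instances, described by 0/1-facets, that require at least $2^{n/27}$ matroids.

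**Key words:** primal algorithm, augmentation network, bipartite $\mathfrak b$-matching, exchange digraph, matroid intersection

## 1 Local versus Global Optimality

We consider integer programs whose constraints are divided into two systems,

$$\max\ c^Tx:\ x\in\mathcal F:=\{x\in\mathbb Z^n:\ Ax\le b,\ Cx\le d,\ 0\le x\le u\}.\tag{IIP}$$

Here $A\in\mathbb Z_+^{m_1\times n}$, $C\in\mathbb Z_+^{m_2\times n}$, the vectors $b,d,u$ are nonnegative and integral, and $c\in\mathbb Z^n$.

For $u=\mathbf 1$, Firla, Spille and Weismantel [FSW99] build a network $\mathcal N(x)$ at every feasible point $x$. Its negative paths and cycles improve $x$. The network is *exact* if, for every objective, each point that cannot be improved in this way is optimal. This leads to the following task.

> **Exactness Problem** (EXACT)
> Given $A,b,C,d,u$, confirm that the network is exact, or find an objective $c$ and a non-optimal point $x\in\mathcal F$ at which the network offers no improvement.

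Correctness of an algorithm can determine the structure of a problem, as the greedy algorithm does for matroids [E71]. Theorem 9 of [FSW99] is a result of this kind. It assumes that $u=\mathbf 1$ and that every row of both systems is a facet of $\operatorname{conv}\mathcal F$ with 0/1 coefficients. It concludes that exactness forces $\mathcal F$ to be the set of $\mathfrak b$-matchings of a bipartite graph. The assumptions exclude general knapsack rows, redundant rows and general integer variables, and the theorem does not say which formulations are exact.

In Section 2 we prove the conclusion for every program (IIP) and determine all exact formulations (Theorem 5). In Section 3 we solve (EXACT) in polynomial time (Theorem 7).

Section 4 concerns the larger digraph that contains all feasible single exchanges. The sequel [FSW03] to [FSW99] treats bipartite $\mathfrak b$-matching again, introduces a second digraph for two independence systems, and conjectures an algorithmic characterization of matroid intersection. We show that exactness of the exchange digraph forces bipartite matching for set packing problems (Proposition 8), but does not force matroid intersection in general (Example 10 and Theorem 12).

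The full text of [FSW03] was not available to us. Our comparison is therefore with the theorem as stated in [FSW99], and the implication that we refute is the one formulated in Section 4.

We write $A_i$ and $C_i$ for the $i$-th columns, $e^i$ for the $i$-th unit vector, $\chi^S$ for the incidence vector of $S$, and $x(S):=\sum_{i\in S}x_i$. Graphs may have parallel edges.

## 2 The Augmentation Network and the Column Graph

Let $x\in\mathcal F$. The network $\mathcal N(x)$ has a source $r$, a sink $s$, a *plus vertex* $i^+$ whenever $x_i<u_i$, and a *minus vertex* $j^-$ whenever $x_j>0$. Its *$A$-arcs* are

- $(r,i^+)$ if $A(x+e^i)\le b$;
- $(j^-,i^+)$ if $A(x+e^i)\not\le b$ and $A_i\le A_j$;
- $(j^-,s)$ for all $j^-$.

Its *$C$-arcs* are

- $(r,j^-)$ for all $j^-$;
- $(i^+,j^-)$ if $C(x+e^i)\not\le d$ and $C_i\le C_j$;
- $(i^+,s)$ if $C(x+e^i)\le d$.

The weights are $w(i^+):=-c_i$, $w(j^-):=c_j$ and $w(r):=w(s):=0$. For $u=\mathbf 1$ this is the network of [FSW99]. Interchanging the two systems reverses all arcs and swaps $r$ with $s$, so arguments for $A$ carry over to $C$.

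A *route* is a simple directed $r$-$s$-path or cycle. For a route $T$ put

$$t(T):=\sum_{i^+\in T}e^i-\sum_{j^-\in T}e^j .$$

Then $c^Tt(T)=-w(T)$. Lemma 3 of [FSW99] extends to integer variables with the same proof.

**Lemma 1** *If $T$ is a route of $\mathcal N(x)$, then $x+t(T)\in\mathcal F$.*

**Proof.** No vertex is repeated, so $0\le x+t(T)\le u$. At most one plus vertex $i_0^+$ of $T$ follows $r$. Every other plus vertex $i^+$ follows its own minus vertex $j^-$, and $A_i\le A_j$. Since $A\ge0$, we get either $At(T)\le0$, or $At(T)\le A_{i_0}$ with $A(x+e^{i_0})\le b$. The argument for $C$ is symmetric. $\square$

**Definition 2** *The family $\mathcal N(\cdot)$ is* exact for $c$ *if, for all $x\in\mathcal F$, the point $x$ is $c$-optimal precisely when $\mathcal N(x)$ has no negative route. It is* exact *if it is exact for all $c\in\mathbb Z^n$.*

Let $G$ be a bipartite graph with sides $V_1,V_2$ and edges $1,\dots,n$, and let $\delta(v)$ be the set of edges at $v$. Given $\mathfrak b\in\mathbb Z_+^{V_1\cup V_2}$, the *$u$-capacitated $\mathfrak b$-matchings* of $G$ form the set

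$$\mathcal B:=\{x\in\mathbb Z^n:\ 0\le x\le u,\ x(\delta(v))\le\mathfrak b_v\text{ for all }v\}.$$

A vertex $v$ is *saturated* by $x$ if $x(\delta(v))=\mathfrak b_v$.

Write $\mathcal N_G(x)$ for the network obtained when the two systems are the degree constraints of $V_1$ and of $V_2$. If the $V_1$-end of $i$ is unsaturated, the only arc entering $i^+$ is $(r,i^+)$. Otherwise the entering arcs come from those $j^-$ for which $j$ has the same $V_1$-end. The $V_2$-end determines the arcs leaving $i^+$ in the same way.

The next lemma is the classical alternating path argument, see [B57] and [FSW99, Lemma 8].

**Lemma 3** *The family $\mathcal N_G(\cdot)$ is exact.*

**Proof.** By Lemma 1 it suffices to find a negative route at $x$ when $x,y\in\mathcal B$ and $c^Ty>c^Tx$. Take $y_i-x_i$ copies of $i^+$ if $y_i>x_i$, and $x_j-y_j$ copies of $j^-$ if $x_j>y_j$.

At a vertex $v$ saturated by $x$, the edges of $\delta(v)$ contribute at least as many minus copies as plus copies. Assign to each of these plus copies its own minus copy from $\delta(v)$, as predecessor if $v\in V_1$ and as successor if $v\in V_2$. Copies still lacking a predecessor receive $r$, and those lacking a successor receive $s$.

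The copies now form disjoint paths and cycles of total weight $c^Tx-c^Ty<0$. These project to $r$-$s$-walks and closed walks in $\mathcal N_G(x)$, which split into routes. One of the routes is negative. $\square$

For a general program, the appropriate graph can be read off from the columns.

**Definition 4** (Column graph) *Let $V_1$ be the set of distinct columns of $A$ and $V_2$ that of $C$, regarded as disjoint sets. In the* column graph *$G$ of* (IIP), *edge $i$ joins $A_i\in V_1$ to $C_i\in V_2$. For $v\in V_1$ put*

$$\mathfrak b_v:=\max\{k\in\mathbb Z_+:\ k\le u(\delta(v)),\ kv\le b\},$$

*and for $v\in V_2$ use $d$ in place of $b$.*

From now on $G$, $\mathfrak b$ and $\mathcal B$ refer to the column graph. For $x\ge0$ and $v\in V_1$ we have $Ax\ge x(\delta(v))\,v$, and similarly for $C$. Hence $\mathcal F\subseteq\mathcal B$. Moreover,

$$x\in\mathcal F,\quad x_i<u_i,\quad v=A_i\text{ saturated}\quad\Longrightarrow\quad A(x+e^i)\not\le b.\tag{1}$$

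Indeed, here $\mathfrak b_v+1\le u(\delta(v))$, so $(\mathfrak b_v+1)v\not\le b$, while $A(x+e^i)\ge(\mathfrak b_v+1)v$. The analogous statement holds for $C$.

**Theorem 5** *For every program* (IIP) *the following are equivalent.*

*(i) The family $\mathcal N(\cdot)$ is exact.*

*(ii) It is exact for the incidence vectors of the at most $2n$ sets*

$$\{k: A_k\ge A_i\},\qquad\{k: C_k\ge C_i\}\qquad(i=1,\dots,n).$$

*(iii) Whenever $x\in\mathcal F$ and $x+e^i-e^j\in\mathcal F$, both of the following hold:*

$$A_i=A_j\ \text{ or }\ A(x+e^i)\le b;\qquad\qquad C_i=C_j\ \text{ or }\ C(x+e^i)\le d.$$

*If these conditions hold, then $\mathcal F=\mathcal B$, that is, the feasible points are the $u$-capacitated $\mathfrak b$-matchings of the column graph.*

**Proof.** Clearly (i) implies (ii).

*(ii) implies (iii).* Suppose that $x$ and $y:=x+e^i-e^j$ are feasible, $A_i\ne A_j$ and $A(x+e^i)\not\le b$. As $x+e^i=y+e^j$, we may interchange $(x,i)$ with $(y,j)$. So we may assume $A_j\not\ge A_i$.

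Put $H:=\{k:A_k\ge A_i\}$ and $c:=\chi^H$. Then $c^Ty=c^Tx+1$, so $x$ is not optimal.

For $k\in H$ we have $A(x+e^k)\ge A(x+e^i)$, and thus $A(x+e^k)\not\le b$. Any arc entering $k^+$ therefore starts at some $l^-$ with $A_l\ge A_k$, and then $l\in H$. Consequently every route has at least as many minus vertices as plus vertices with index in $H$. No route is negative, which contradicts (ii).

*(iii) implies $\mathcal F=\mathcal B$.* Otherwise let $z$ be a componentwise minimal point of $\mathcal B\setminus\mathcal F$, say with $Az\not\le b$. Then $z\ne0$, and $z-e^i\in\mathcal F$ for all $i\in\operatorname{supp}(z)$. For $i,j\in\operatorname{supp}(z)$, condition (iii) applied to $x=z-e^i$ gives $A_i=A_j$. Call this common column $v$. Then

$$Az=z(\delta(v))\,v\le\mathfrak b_v\,v\le b,\tag{2}$$

a contradiction.

*(iii) implies (i).* Let $x$ be non-optimal for some $c$. Since $\mathcal F=\mathcal B$, Lemma 3 gives a negative route $T$ in $\mathcal N_G(x)$.

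By (1), all arcs of $\mathcal N_G(x)$ between plus and minus vertices belong to $\mathcal N(x)$. So do the arcs $(r,j^-)$ and $(j^-,s)$. Thus $T$ is a route of $\mathcal N(x)$ unless it starts with $(r,i^+)$ where $A(x+e^i)\not\le b$, or ends with $(i^+,s)$ where $C(x+e^i)\not\le d$. By symmetry we treat the first case.

The $V_1$-end of $i$ is unsaturated, and $x+e^i\notin\mathcal F=\mathcal B$. So the $V_2$-end of $i$ is saturated, and $T$ continues with an arc $(i^+,j^-)$ where $C_j=C_i$. It follows that $x+e^i-e^j\in\mathcal B=\mathcal F$, and (iii) gives $A_j=A_i$.

The $V_1$-end of $j$ is therefore unsaturated, so the only arc of $\mathcal N_G(x)$ leaving $j^-$ goes to $s$. Hence $T=(r,i^+,j^-,s)$. But $\mathcal N(x)$ contains the $C$-arc $(i^+,j^-)$ and the $A$-arc $(j^-,i^+)$. They form a cycle of weight $w(T)<0$. Together with Lemma 1 this proves (i). $\square$

By Theorem 5 and Lemma 3, a set of integer points has an exact formulation (IIP) if and only if it is the set of capacitated $\mathfrak b$-matchings of a bipartite graph. Theorem 9 of [FSW99] is the "only if" part for $u=\mathbf 1$ and formulations by 0/1-facets.

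The equation $\mathcal F=\mathcal B$ alone does not make a given formulation exact.

**Example 6** Consider

$$3x_1+3x_2+x_3+x_4\le b,\qquad x_1+x_3\le1,\quad x_2+x_4\le1,\qquad x\in\{0,1\}^4,$$

with the first row as the $A$-system. For both $b=4$ and $b=5$ we have $\mathcal F=\mathcal B$, and the maximal feasible sets are $\{1,4\}$, $\{2,3\}$ and $\{3,4\}$.

For $b=5$, a 0/1-vector violates the three rows only by containing $\{1,2\}$, $\{1,3\}$ and $\{2,4\}$, respectively. In (iii) the pair in question must be $\{i,j\}$, and its columns agree in the violated system. So the network is exact, although the first row is neither a facet nor a 0/1 row.

For $b=4$, condition (iii) fails at $x=e^3+e^4$ with $i=1$ and $j=3$. No arc enters $1^+$ or $2^+$, so the network cannot improve $x$ for $c=(1,1,0,0)$.

## 3 A Polynomial Time Test for Exactness

Condition (iii) ranges over all of $\mathcal F$, and optimizing over $\mathcal F$ is NP-hard in general. Theorem 5 lets us work over $\mathcal B$ instead. Maximizing a linear function over $\mathcal B$ is a linear program with a totally unimodular matrix, and an integral optimum can be found in polynomial time [S03, Chapter 21].

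**Theorem 7** *For programs* (IIP) *with data encoded in binary,* (EXACT) *can be solved in polynomial time, using $O((m_1+m_2)n^2)$ weighted capacitated bipartite $\mathfrak b$-matching computations. If the network is not exact, the objective returned is a 0/1-vector.*

**Proof.** We search for a violation of (iii). The proof that (ii) implies (iii) turns any violation into the required pair $(x,c)$.

First maximize every row of $A$ and of $C$ over $\mathcal B$. Suppose that this produces a point $z\in\mathcal B\setminus\mathcal F$. Lower its coordinates one after another, each as far as possible subject to $z\ge0$ and $z\notin\mathcal F$, using binary search. The result is a minimal point $z$ of $\mathcal B\setminus\mathcal F$, say with $Az\not\le b$. Its support contains $i,j$ with $A_i\ne A_j$, since otherwise (2) would hold. Then $x=z-e^i$ violates (iii).

If no such point is found, then $\mathcal F=\mathcal B$. For $i\ne j$ let

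$$\mathcal B_{ij}:=\{y:\ y+e^i\in\mathcal B,\ y+e^j\in\mathcal B\}.$$

This is again a set of capacitated $\mathfrak b$-matchings of $G$. To obtain it, lower $u_i$ and $u_j$ by one, and lower $\mathfrak b_v$ by one at every vertex that meets at least one of $i,j$. The set is empty if a bound becomes negative.

Substitute $x=y+e^j$. The $A$-part of (iii) then says that

$$A(y+e^i+e^j)\le b\quad\text{for all }y\in\mathcal B_{ij}\text{ and all }i,j\text{ with }A_i\ne A_j.$$

One maximization for each pair and each row either verifies this or finds a violation. The $C$-part is tested in the same way. $\square$

## 4 Exact Exchange Digraphs vs. Matroid Intersection

Now let $u=\mathbf 1$ and identify 0/1-vectors with subsets of $E:=\{1,\dots,n\}$. The two systems define independence systems $\mathcal I_1,\mathcal I_2$, and every pair of independence systems arises in this way. Put $\mathcal I:=\mathcal I_1\cap\mathcal I_2$. Its *circuits* are the minimal sets outside $\mathcal I$.

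For $J\in\mathcal I$, call $i\notin J$ *$t$-blocked* if $J+i\notin\mathcal I_t$. The *exchange digraph* $\mathcal D(J)$ on $E\cup\{r,s\}$ has the following arcs, for $j\in J$ and $i\notin J$:

- $(r,j)$ and $(j,s)$;
- $(r,i)$ if $i$ is not 1-blocked, and $(j,i)$ if $i$ is 1-blocked and $J+i-j\in\mathcal I_1$;
- $(i,s)$ if $i$ is not 2-blocked, and $(i,j)$ if $i$ is 2-blocked and $J+i-j\in\mathcal I_2$.

It contains $\mathcal N(\chi^J)$. For two matroids, its arcs inside $E$ are the circuit exchanges used in matroid intersection algorithms [S03, Chapter 41].

Weights, routes and exactness are defined as before, and we identify a route with its set of vertices in $E$. Lemma 1 may now fail, so both directions of Definition 2 matter. The natural counterpart of Theorem 5 would be

$$\mathcal D(\cdot)\text{ is exact}\quad\Longrightarrow\quad\mathcal I\text{ is the intersection of two matroids on }E.\tag{MI}$$

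For set packing problems a stronger conclusion holds. The edge colouring in the proof resembles that of the elementary graphs of [CS88].

**Proposition 8** *If all circuits of $\mathcal I$ have two elements and $\mathcal D(\cdot)$ is exact, then $\mathcal I$ is the set of matchings of a bipartite graph.*

**Proof.** Let $\Gamma$ be the graph on $E$ whose edges are the circuits. Give an edge colour $t$ if it is not in $\mathcal I_t$. Every edge has at least one colour.

We claim that the ends of a monochromatic path are adjacent. Let $v_0,\dots,v_k$ be a shortest counterexample, say of colour 1. Then $J:=\{v_0,v_k\}\in\mathcal I$, and all other pairs of vertices of the path are adjacent.

Let $v$ be an inner vertex. Since $J$ is not optimal for $c=e^v$, some route of $\mathcal D(J)$ passes through $v$. The entering arc shows that one of the edges $v_0v$, $v_kv$ lacks colour 1. The leaving arc shows that one of them lacks colour 2. So one edge has only colour 1 and the other only colour 2.

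Call $v$ *left* if $v_0v$ has colour 1, and *right* otherwise. A left vertex has the arcs $(v_0,v)$ and $(v,v_k)$. A right vertex has the arcs $(v_k,v)$ and $(v,v_0)$.

As $v_1$ is left and $v_{k-1}$ is right, some left $v_l$ is followed by a right $v_{l+1}$. Let $c$ be the incidence vector of the clique $\{v_0,v_l,v_{l+1}\}$. Then $J$ is optimal, but the cycle $(v_0,v_l,v_k,v_{l+1})$ has weight $-1$. This contradiction proves the claim.

The connected components of each colour thus partition $E$ into cliques of $\Gamma$. A set belongs to $\mathcal I$ exactly when it meets every component at most once. Take the components of the two colours as the two sides of a bipartite graph, and let each element join the two components that contain it. $\square$

To disprove (MI) we need a way to verify exactness.

**Lemma 9** *Let $\mathcal I_2$ consist of the sets that meet each class of a partition of $E$ at most once, and let $J,K\in\mathcal I$.*

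*(a) For every route $T$ of $\mathcal D(J)$ we have $J\triangle T\in\mathcal I_2$.*

*(b) Suppose that the 1-blocked elements $i\in K\setminus J$ can be assigned distinct elements $\varphi(i)\in J\setminus K$ such that $(\varphi(i),i)$ is an arc. Then $J\triangle K$ is a disjoint union of routes of $\mathcal D(J)$. If $c(K)>c(J)$, one of them is negative.*

**Proof.** (a) An added element is followed on $T$ by the element of $J$ in its class if there is one, and by $s$ otherwise. So no class receives two elements, and a class that receives one loses its old element.

(b) Give $i\in K\setminus J$ the predecessor $\varphi(i)$ if it is 1-blocked, and $r$ otherwise. Its successor is the element of $J$ in its class, which is not in $K$, or $s$ if there is none. Elements of $J\setminus K$ still lacking a predecessor or a successor receive $r$ or $s$, respectively. This splits $J\triangle K$ into routes of total weight $c(J)-c(K)$. $\square$

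The implication (MI) already fails with circuits of size at most three. Our example adapts a familiar obstruction to amalgamating matroids, namely that two distinct lines share at most one point (see [O11] for amalgams).

**Example 10** Let $E$ have the three classes $\{p_1,p_2,p_3\}$, $\{q_1,q_2,q_3\}$ and $\{g,h\}$, and define $\mathcal I_2$ as in Lemma 9. Define $\mathcal I_1$ by $x(L_l)\le2$ for

$$L_1=\{p_1,q_1,g,h\},\qquad L_2=\{p_2,q_2,g,h\},\qquad L_3=\{p_3,q_3,g\}.$$

The circuits of $\mathcal I$ are the pairs within a class and the five triples $\{p_l,q_l,f\}$ with $f\in L_l\cap\{g,h\}$.

*A non-optimal $J$ has a negative route.* Call $L_l$ *tight* if $|J\cap L_l|=2$. An element $i\notin J$ is 1-blocked exactly when it lies in a tight set. In that case $(j,i)$ is an arc exactly when $j$ lies in all tight sets containing $i$. At most two sets are tight. If $L_l$ and $L_m$ both are, then up to naming $J=\{p_l,q_m,f\}$ with $f\in L_l\cap L_m$.

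Let $K\in\mathcal I$, let $Y\ne\emptyset$ be a set of 1-blocked elements of $K\setminus J$, and let $X\subseteq J$ be the set of their in-neighbours. There is a set $W\supseteq Y$ with $W\cap J=X$ and $|K\cap W|\le|X|$:

- If only one set is tight, take that set.
- If two are tight, then $X$ is $\{f\}$, $\{p_l,f\}$, $\{q_m,f\}$ or $J$. Take $L_l\cap L_m$, $L_l$, $L_m$ or $E$, respectively.

Hence $|Y|\le|K\cap W|-|K\cap X|\le|X\setminus K|$. Hall's theorem gives the assignment required in Lemma 9(b).

*A negative route $T$ shows that $J$ is not optimal.* Put $K:=J\triangle T$, which lies in $\mathcal I_2$. If $K\in\mathcal I_1$ we are done. Otherwise $K=\{p_l,q_l,f'\}\subseteq L_l$ for some $l$.

The set $L_l$ is not tight, because every added element of a tight set is preceded by a removed element of that set. So $p_l$ and $q_l$, if added, are entered from $r$, and at most one of them is added. Say $p_l\in J$, so that $J\cap L_l=\{p_l\}$.

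Then $q_l$ is entered from $r$, so $f'$ is 1-blocked and lies in a tight set $L_m$ with $m\neq l$. This forces $J=\{p_l,q_m,f\}$ with $f\in\{g,h\}\setminus L_l$. Both $J-q_m+q_l$ and $J-f+f'$ belong to $\mathcal I$. Their gains over $J$ add up to $c(K)-c(J)>0$, so $J$ is not optimal. Thus $\mathcal D(\cdot)$ is exact.

*Two matroids do not suffice.* Suppose that $\mathcal I=\mathcal M_1\cap\mathcal M_2$. Each circuit of $\mathcal I$ is a circuit of $\mathcal M_1$ or of $\mathcal M_2$. The circuits $\{p_l,p_m\}$ and $\{p_l,q_l,f\}$ cannot belong to the same matroid, since eliminating $p_l$ would make $\{p_m,q_l,f\}\in\mathcal I$ dependent.

Say $\{p_1,p_2\}$ is a circuit of $\mathcal M_2$. Then the four triples with $l\le2$ are circuits of $\mathcal M_1$. Hence $\{p_1,p_3\}$ is a circuit of $\mathcal M_2$, and $\{p_3,q_3,g\}$ is a circuit of $\mathcal M_1$.

If $\{g,h\}$ were independent in $\mathcal M_1$, it would span $L_1$ and $L_2$, and $\{p_1,q_2,g\}\in\mathcal I$ would have rank two. So $g$ and $h$ are parallel in $\mathcal M_1$. But then $\{p_3,q_3,h\}\in\mathcal I$ is dependent in $\mathcal M_1$, a contradiction.

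One might try to repair (MI) by assuming 0/1-facets, by requiring all routes to be feasible, or by allowing polynomially many matroids. We show that it remains false when all three changes are made together. We use a counting bound of the type studied by Frankl and Pach [FP84], and include its short proof.

Call a sequence of sets *growing* if each member has an element that lies in none of the earlier members.

**Lemma 11** *Let $m,k\ge0$ be integers, not both zero. A family $\mathcal S$ of $k$-sets with no growing sequence of length $m+1$ has at most $\binom{m+k-1}{k}$ members.*

**Proof.** The cases $m=0$, $k=0$ and $\mathcal S=\emptyset$ are immediate. Otherwise choose $z\in S^*\in\mathcal S$. The members avoiding $z$ have no growing sequence of length $m$, as $S^*$ could be appended to it. The members containing $z$, with $z$ deleted, are $(k-1)$-sets with no growing sequence of length $m+1$. By induction,

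$$|\mathcal S|\le\binom{m+k-2}{k}+\binom{m+k-2}{k-1}=\binom{m+k-1}{k}.\qquad\square$$

**Theorem 12** *For every sufficiently large multiple $n$ of $48$ there is a program* (IIP) *with $n$ binary variables and the following properties.*

*(a) Every row of both systems is a facet of $\operatorname{conv}\mathcal F$ with 0/1 coefficients, and $\mathcal I_2$ is a partition matroid.*

*(b) For all $J,K\in\mathcal I$, every route $T$ of $\mathcal D(J)$ satisfies $J\triangle T\in\mathcal I$, and $J\triangle K$ is a disjoint union of such routes. In particular, $\mathcal D(\cdot)$ is exact.*

*(c) $\mathcal I$ is not the intersection of fewer than $2^{n/27}$ matroids on $E$.*

**Proof.** Write $n=48k$ and $m:=8k$. Let $E$ consist of $m$ disjoint pairs and a further set $Z$ of $32k$ elements. A *transversal* consists of one element from each pair. As in Knuth's construction of paving matroids [K74], we use a code to keep circuits far apart.

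At most $m^3$ transversals differ from a given one in at most three pairs. A greedy choice therefore gives at least $2^m/m^3$ transversals, any two of which differ in at least four pairs. For large $k$,

$$\binom{32k}{k}\le(32\mathrm e)^k\le87^k\le\frac{256^k}{(8k)^3}=\frac{2^m}{m^3}.$$

So we can give each $k$-subset $S\subseteq Z$ its own transversal $W_S$ from this collection. Put $R_S:=S\cup W_S$, a set of size $9k$.

The first system consists of the rows $x(R_S)\le9k-1$. The second consists of the rows $x_f+x_{f'}\le1$ for the pairs $\{f,f'\}$. Lemma 9 applies, with the elements of $Z$ as singleton classes.

A set $J\in\mathcal I_2$ misses an element of each pair in which $W_S$ and $W_{S'}$ differ. Hence

$$|R_S\setminus J|+|R_{S'}\setminus J|\ge4\qquad\text{for all }J\in\mathcal I_2\text{ and }S\ne S'.\tag{3}$$

(a) The polytope contains $0$ and all unit vectors, so it is full-dimensional. For the row of $R_S$, take all sets $R_S-f$ with $f\in R_S$. For each $g\notin R_S$ also take one set $R_S-f+g$, where $f$ is the partner of $g$ if $g$ lies in a pair, and is any element of $R_S$ otherwise. These $n$ sets lie in $\mathcal I_2$, and by (3) in $\mathcal I_1$. Their incidence vectors are linearly independent and satisfy the row with equality.

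For the row of a pair $\{f,f'\}$, use $\{f\}$, $\{f'\}$ and the sets $\{f,g\}$ with $g\notin\{f,f'\}$.

(b) Let $J\in\mathcal I$. An element $i$ is 1-blocked exactly when $R_S\setminus J=\{i\}$ for some $S$. By (3) there is at most one such $S$. If it exists, denote the blocked element by $i^*$. The arcs entering $i^*$ then come precisely from $R_S-i^*$.

Let $T$ be a route. Every added element other than $i^*$ is entered from $r$, so $T$ adds at most one such element. If $T$ does not add $i^*$, then $J\triangle T\in\mathcal I_1$ follows at once. If it does, then it removes an element of $R_S$ and adds at most two elements. By (3), $J$ misses at least three elements of every other $R_{S'}$, so again $J\triangle T\in\mathcal I_1$. Lemma 9(a) now gives $J\triangle T\in\mathcal I$.

If $K\in\mathcal I$ contains $i^*$, choose any $\varphi(i^*)\in R_S\setminus K$. Otherwise nothing has to be assigned. Lemma 9(b) gives the decomposition.

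(c) Choose a transversal $W$ different from all $W_S$. Then $W\cup Z$ belongs to $\mathcal I$ and has $n-m$ elements.

Let $\mathcal M\supseteq\mathcal I$ be a matroid, with nullity function $\nu(X):=|X|-\operatorname{rank}(X)$. This function is monotone, and $\nu(E)\le m$. If $R$ is a circuit of $\mathcal M$ and $f\in R\setminus X$, then

$$\nu(X\cup R)=\nu((X\cup R)-f)+1\ge\nu(X)+1.$$

So a growing sequence of circuits of $\mathcal M$ has length at most $m$.

Let $\mathcal S$ be the family of those $S$ for which $R_S$ is dependent in $\mathcal M$. All proper subsets of $R_S$ lie in $\mathcal I$, so these sets $R_S$ are circuits of $\mathcal M$. As $R_S\cap Z=S$, a growing sequence in $\mathcal S$ gives a growing sequence of circuits. Lemma 11 yields $|\mathcal S|\le\binom{9k-1}{k}$.

If $\mathcal I$ is an intersection of matroids, every $R_S$ is dependent in one of them. Their number is therefore at least

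$$\binom{32k}{k}\Big/\binom{9k-1}{k}\ \ge\ \Big(\frac{32}{9}\Big)^k\ \ge\ 2^{16k/9}\ =\ 2^{n/27}.\qquad\square$$

Every independence system on $n$ elements is the intersection of at most $2^n$ matroids, one for each circuit [FFS03]. The bound in Theorem 12 is thus best possible up to the constant in the exponent. The exponential number of rows in the construction is also necessary, because each 0/1 row defines a matroid.
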